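\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\n}{\mathbf n}
\newcommand{\w}{\mathbf w}
\DeclareMathOperator{\reach}{reach}
\DeclareMathOperator{\dist}{dist}

\title{Maze Lower Bounds for Topological Recovery from Reflected Brownian Trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

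\begin{document}
\maketitle

\begin{abstract}
A Brownian motion reflected in an unknown domain of $\R^d$, $d\ge3$, is observed continuously. We consider smooth domains of unit size with bounded Sobolev constant and boundary of reach at least $\eps$. Guillaume's covering argument recovers their homology in time $O(\eps^{2-d}\log\eps^{-1})$, and his examples that require this logarithm have polynomially many holes. We show that it is required even to tell a ball from a solid torus: before time $c\,\eps^{2-d}\log\eps^{-1}$, every test has worst-case error close to $1/2$. The same holds for \emph{any} two topological types in dimension three, and for any two lists of Betti numbers in every dimension $d\ge3$. We also identify a geometric quantity that does control the logarithm. Suppose that, for each $s$, the boundary points of local feature size at most $s$ lie in $m$ balls of radius $s$, where $m$ is between a large constant and $\eps^{-d}$. Then the minimax time at error $\delta\le1/4$ is of order $\eps^{2-d}\log(m/\delta)$, both for each of these tests and for recovering the diffeomorphism type. The lower bound hides the topology in a random spanning tree.
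\end{abstract}

\section{Introduction}

\subsection{Testing topology from one reflected path}

An observer follows a Brownian particle reflected in an unknown compact domain $M\subset\R^d$ and wants to know the topology of $M$. Guillaume \cite{G} showed that a thickening of the path has the homology of $M$ after a time of order
\begin{equation}\label{eq:G}
s_0+\kappa_d(\eps)^{-1}\log N_\eps(M).
\end{equation}
Here $\eps$ is a scale below the reach, $s_0$ is a burn-in time, $\kappa_d(\eps)=\eps^{d-2}$ for $d\ge3$, and $N_\eps(M)\asymp\eps^{-d}$ is the covering number. He attributes the logarithm to topological complexity. For one-sided detection of a class he replaces $N_\eps(M)$ by the size of a witness family. His corresponding two-sided statement is conditional on the existence of small certificates, and his lower bound for the logarithm uses domains with a polynomial number of holes.

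This leaves room for a substantial improvement of \eqref{eq:G}: some estimator might remove the logarithm whenever the topology is known to be simple. We prove that none does. In $\R^3$, deciding between any two given types takes as long, up to a constant, as covering the whole domain. The logarithm can be reduced when the \emph{geometry} is simple, and we find the optimal order of that reduction.

\subsection{Why connections, rather than holes, cost a logarithm}

Build an obstacle from wires of thickness $\eps$ laid along an $L\times L$ grid in $\R^3$, with the left and right sides of the grid anchored to the outer wall. If the wires form a spanning tree, the domain is a solid torus. If they form two trees, one attached to each side, it is a ball.

Each tree can be turned into such a forest by cutting any one of at least $L$ wires. Each forest can be turned into a tree by adding any one of at least $L$ wires. Before time $c\,\eps^{-1}\log L$ the particle misses many of these places, so a domain of the other type explains the path equally well. If every configuration is weighted by its number of such moves, the two resulting laws of the path almost coincide. Since the wires have codimension two, they create no bottleneck.

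\subsection{Main results}

Let $d\ge3$. The \emph{type} of a domain is the homeomorphism type of its interior. We work on the class $\mathcal M_K(\eps,m)$ of Section 2. It consists of smooth connected domains with size and Sobolev constant controlled by a fixed large $K$, boundary of reach at least $\eps$, and \emph{feature number} at most $m$. The feature number counts, scale by scale, the places where the boundary has small local feature size. The value $m=\infty$ is allowed, and we write $m_\eps=\min(m,\eps^{-d})$.

\textbf{1. A lower bound for two prescribed types.} For the pairs of types listed below, and for $m_\eps$ large, every test has worst-case error at least $\frac12-Cm_\eps^{-1/(30d)}$ as long as $T\le c\,\eps^{2-d}\log m_\eps$ (Theorem \ref{thm:lower}). The constants may depend on the pair. The pairs include:
\begin{itemize}
\item any two distinct types, when $d=3$;
\item the ball and $\Sp^q\times B^{d-q}$, for every $1\le q\le d-1$;
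\item types realizing any two distinct vectors of Betti numbers $(b_1,\dots,b_{d-1})$.
\end{itemize}

\textbf{2. A matching upper bound.} One estimator, which knows none of $\eps,m,K$, finds the diffeomorphism type with probability $1-\delta$ in time $C\eps^{2-d}\log(m_\eps/\delta)$ (Theorem \ref{thm:upper}). It uses the points where the path is reflected, rather than a thickening of the path. So for $\delta\le1/4$ and large $m_\eps$, full recovery and each of the tests above have minimax time
\[
T^*\asymp\eps^{2-d}\log(m_\eps/\delta).
\]

\textbf{3. Independent samples.} Consider closed connected surfaces in $\R^3$ of bounded area and reach at least $\eps$. Deciding between two given genera requires order $\eps^{-2}\log\eps^{-1}$ independent uniform points (Corollary \ref{cor:iid}).

\subsection{Related work}

For independent samples, Niyogi, Smale and Weinberger \cite{NSW} proved the basic upper bound. Balakrishnan et al.\ obtained a two-point lower bound without the logarithm in \cite{BRSSW}, and the logarithm in \cite{BRSW}. The latter construction is a union of many small spheres, one of which may be absent. Like \cite[Proposition 7.6]{G}, it produces the logarithm of a Betti number, and so gives no logarithm for bounded topology. These are the closest earlier lower bounds. We keep their coupon-collector mechanism, but need mixtures under both hypotheses. The underlying double counting resembles Ambainis's adversary method \cite{Amb}. That connectivity resists local inspection is a theme going back to Minsky and Papert \cite{MP}.

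Estimation of a set from reflected Brownian motion was studied in \cite{CFLP}. Van Werde and Sanders \cite[Theorem 2.5]{VS} recover points of reflection from high-frequency planar data; Lemma \ref{lem:contact} is a continuous-time analogue in $\R^d$. Samples adapted to local feature size come from surface reconstruction \cite{AB,ACDL}, and Theorem \ref{thm:unique} is a uniqueness version, in all dimensions, of the guarantees proved there. The use of killed eigenvalues follows \cite{G}, as does the idea of deducing decorrelation from their approximate additivity. We need a polynomial error term that is uniform over domains with $\eps$-scale structure, and we obtain it from the Sobolev inequality.

\subsection{Organization}

Section 2 defines the class. Sections 3 and 4 give the deterministic and spectral inputs, which Section 5 combines into the upper bound. Section 6 constructs the mazes and proves the lower bound. Section 7 draws consequences. The appendices treat reflection points, smoothing, and decorrelation.

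\section{Setting and notation}

Throughout, $d\ge3$, $p=2d/(d-2)$ and $0<\eps\le1/2$. A \emph{domain} is a compact connected smooth $d$-dimensional submanifold with boundary of $\R^d$. We identify $\Sp^d$ with $\R^d\cup\{\infty\}$.

\textbf{Geometry.} The medial axis of $\partial M$ is the set of points of $\R^d$ with more than one nearest point on $\partial M$. The \emph{local feature size} $\ell(x)$ is the distance from $x$ to this set. It is $1$-Lipschitz. On $\partial M$ it is at most $\operatorname{diam}M$, and its minimum there is $\reach(\partial M)$.

Let $b$ be the signed distance to $\partial M$, positive inside, and let $\n$ be the inward normal. The two open balls of radius $\ell(x)$ tangent at $x\in\partial M$ miss $\partial M$ \cite{Fed,AB}. A point of $B(x,\ell(x)/4)$ has its nearest boundary point in $B(x,\ell(x)/2)$, where the principal curvatures are therefore at most $2/\ell(x)$ in absolute value. Hence $b$ is smooth on $B(x,\ell(x)/4)$, and for $y$ in this ball
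\begin{equation}\label{eq:taylor}
\|\nabla^2b(y)\|\le\frac4{\ell(x)},\qquad
|b(y)-\n(x)\cdot(y-x)|\le\frac{2|y-x|^2}{\ell(x)}.
\end{equation}

\begin{definition}[Feature number]
The number $m(M)$ is the least $m$ such that, for every $s>0$, the set $\{x\in\partial M:\ell(x)\le s\}$ can be covered by $m$ closed balls of radius $s$.
\end{definition}

Let $\mu$ be normalized Lebesgue measure on $M$. Norms $\|\cdot\|_q$ refer to unnormalized Lebesgue measure on $M$. The particle starts at a fixed point $z$, and we choose coordinates in which $z=3e_d$.

\begin{assumption}[Size and Sobolev constant]\label{ass}
$B(z,1)\subset M\subset B(z,K)$, and
\begin{equation}\label{eq:sob}
\|f-\mu(f)\|_p\le K\|\nabla f\|_2\qquad\text{for all }f\in H^1(M).
\end{equation}
\end{assumption}

For $2\le m\le\infty$, let $\mathcal M_K(\eps,m)$ be the class of domains satisfying Assumption \ref{ass} with $\reach(\partial M)\ge\eps$ and $m(M)\le m$.

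\textbf{The process.} Let $X$ be normally reflected Brownian motion in $M$, with generator $\frac12\Delta$. For a closed set $A$, write $\tau_A$ for its hitting time and put
\[
\lambda_A=\inf\Big\{\frac{\|\nabla f\|_2^2}{2\|f\|_2^2}:\ 0\ne f\in H^1(M),\ f=0\text{ quasi-everywhere on }A\cap M\Big\}.
\]
This is the principal eigenvalue for the killed semigroup $P^A_t$ \cite[\S4.4]{FOT}. We write $\nu$ for the uniform law on $B(z,1)$.

\textbf{Risk.} Estimators are universally measurable functions of $(X_t)_{t\le T}$, possibly randomized. For distinct types $U_0,U_1$, let $\mathcal R_T$ be the minimax probability of reporting the wrong type, over those domains of $\mathcal M_K(\eps,m)$ that have type $U_0$ or $U_1$. Put $T^*(\delta)=\inf\{T:\mathcal R_T\le\delta\}$.

\textbf{Constants.} Positive constants $c,C$ depend only on $d$ and $K$, and in Sections 6 and 7 also on $U_0,U_1$. For example, every $M\in\mathcal M_K(\eps,m)$ has $m(M)\le Cm_\eps$, because only scales $s\ge\eps$ contribute.

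\section{Deterministic reconstruction from adaptive samples}

\begin{definition}[Adaptive sample]
A compact set $S\subset\partial M$ is an \emph{$\eta$-sample} of $\partial M$ if $\dist(x,S)\le\eta\,\ell(x)$ for all $x\in\partial M$.
\end{definition}

The observer does not know $\ell$. We therefore compare two domains without assuming any relation between their feature sizes.

\begin{theorem}[A sample determines the domain]\label{thm:unique}
There is an absolute constant $\eta\in(0,1/50)$ such that two domains whose boundaries have a common $\eta$-sample are diffeomorphic.
\end{theorem}

\begin{proof}
Let $S$ be an $\eta$-sample of $\Sigma=\partial M$ and of $\Sigma'=\partial M'$. Primes refer to $M'$. Put $\theta=\sqrt\eta$, which will be small.

Let $y\in S$, let $v$ be a unit tangent vector of $\Sigma$ at $y$, and let $s=\theta\ell(y)$. By \eqref{eq:taylor}, $y+sv$ is within $2\theta s$ of a point of $\Sigma$. That point has feature size at most $2\ell(y)$, so it is within $2\theta s$ of $S$. Thus
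\begin{equation}\label{eq:step}
|y_1-y-sv|\le4\theta s\qquad\text{for some }y_1\in S.
\end{equation}

\emph{The tangent planes nearly agree on $S$.} By symmetry, assume for this step that $\ell(y)\le\ell'(y)$. As $y_1\in\Sigma'$, \eqref{eq:taylor} gives $|\n'(y)\cdot(y_1-y)|\le8\theta s$. Hence $|\n'(y)\cdot v|\le12\theta$ for every $v$ as above, and $\n'(y)=\pm\n(y)+O(\theta)$.

\emph{The sample is dense at the smaller scale.} Let $x\in\Sigma'$, let $y$ be a nearest point of $S$, and put $t=|x-y|$. Then $t\le\eta\ell'(x)$, so $t\le2\eta\ell'(y)$. Suppose that $t>s=\theta\ell(y)$. By \eqref{eq:taylor} for $\Sigma'$ and the previous step, $(x-y)/t$ is within $O(\theta)$ of a unit tangent $v$ of $\Sigma$ at $y$. Then \eqref{eq:step} gives $|x-y_1|\le t-s+O(\theta s)<t$, a contradiction. So $t\le\theta\min(\ell(y),\ell'(y))$. Consequently $b$ is smooth near $x$, and
\begin{equation}\label{eq:close}
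|b(x)|\le2\theta\ell'(x),\qquad \|b\nabla^2b(x)\|\le4\theta,\qquad\nabla b(x)=\pm\n'(x)+O(\theta).
\end{equation}

\emph{The projection is a diffeomorphism.} Let $\pi(x)=x-b(x)\nabla b(x)$ be the nearest-point projection onto $\Sigma$. By \eqref{eq:close}, the kernel of its differential is spanned by $\nabla b$ and is transverse to $\Sigma'$. So $\pi:\Sigma'\to\Sigma$ is a local diffeomorphism.

Suppose $\pi(x)=\pi(\tilde x)$ with $|b(\tilde x)|\le|b(x)|$. Then $\tilde x-x$ is parallel to $\nabla b(x)$ and has length at most $4\theta\ell'(x)$. Applying \eqref{eq:taylor} to $\Sigma'$ gives $|\n'(x)\cdot(\tilde x-x)|\le8\theta|\tilde x-x|$, and \eqref{eq:close} forces $\tilde x=x$.

The image $\pi(\Sigma')$ is open and closed in $\Sigma$ and contains $S$. Moreover $S$ meets every component of $\Sigma$, because the segment from a point of $\Sigma$ to a nearest sample point projects to a path in $\Sigma$. So $\pi$ is onto.

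The maps $x\mapsto x-u\,b(x)\nabla b(x)$, $0\le u\le1$, are embeddings of $\Sigma'$, since composing any of them with $\pi$ gives $\pi|_{\Sigma'}$. By isotopy extension, a diffeomorphism of $\R^d$ carries $\Sigma'$ to $\Sigma$. It carries $M'$ to $M$, because a compact domain is determined by its boundary.
\end{proof}

\section{Spectral hitting estimates under a Sobolev inequality}

In this section $M$ satisfies Assumption \ref{ass}. H\"older's inequality gives the Poincar\'e inequality $\|f-\mu(f)\|_2\le C\|\nabla f\|_2$. Also $\|f\|_p^2\le C(\|\nabla f\|_2^2+\|f\|_2^2)$, which implies that the transition density at time $1$ is at most $C$ \cite[\S2.4]{Dav}.

Let $\varphi_A\ge0$ be a principal killed eigenfunction with $\mu(\varphi_A)=1$. The Poincar\'e inequality gives $\mu(\varphi_A^2)-1\le C\lambda_A\mu(\varphi_A^2)$. Hence
\begin{equation}\label{eq:phi}
\mu\big((\varphi_A-1)^2\big)=\mu(\varphi_A^2)-1\le C\lambda_A\qquad\text{if }\lambda_A\le c.
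\end{equation}
The next lemma is standard; compare \cite{AlB} and \cite[Section 4]{G}.

\begin{lemma}[Survival]\label{lem:surv}
For closed $A$, we have $\PP_\mu(\tau_A>T)\le e^{-\lambda_AT}$ and $\PP_z(\tau_A>T+1)\le Ce^{-\lambda_AT}$. If $\lambda_A\le c$, then also
\[
\PP_\mu(\tau_A>T)\ge(1-C\lambda_A)e^{-\lambda_AT},\qquad \PP_\nu(\tau_A>T)\ge c\,e^{-\lambda_AT}.
\]
\end{lemma}

\begin{proof}
The spectral theorem places $\mu(P^A_T1)$ between $e^{-\lambda_AT}/\mu(\varphi_A^2)$ and $e^{-\lambda_AT}$. This gives both bounds under $\mu$. The bound from $z$ follows from the Markov property at time $1$. Finally, $\varphi_A=e^{\lambda_A}P_1^A\varphi_A\le C$, so $\nu(P^A_T1)\ge c\,e^{-\lambda_AT}\nu(\varphi_A)$. Since $\nu\le C\mu$, \eqref{eq:phi} gives $\nu(\varphi_A)\ge1/2$.
\end{proof}

\begin{lemma}[Small targets]\label{lem:small}
(i) If $A$ lies in $j$ balls of radius $r$, and $jr^{d-2}\le c$, then $\lambda_A\le Cjr^{d-2}$.

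(ii) If $A\subset M$ contains a ball of radius $r$, or if $A=\partial M\cap\overline B(x,r)$ with $x\in\partial M$ and $r\le\ell(x)/100$, then $\lambda_A\ge cr^{d-2}$.
\end{lemma}

\begin{proof}
(i) Use the test function $\min(1,\dist(\cdot,A)/r)$.

(ii) Let $f$ vanish quasi-everywhere on $A$. We first find $N\subset M$ with $|N|\asymp r^d$ and $\|f\|_{L^2(N)}\le Cr\|\nabla f\|_2$. In the first case take the ball. In the second take the collar $\{y+s\n(y):y\in A,\ 0<s<r\}$, which contains $B(x+\frac r4\n(x),\frac r8)$. The trace of $f$ vanishes on $A$, and normal coordinates have Jacobian comparable to $1$, so integration along normals gives the bound. Now H\"older's inequality and \eqref{eq:sob} give
\[
|\mu(f)|\,|N|^{1/2}\le\|f\|_{L^2(N)}+|N|^{1/d}\|f-\mu(f)\|_p\le Cr\|\nabla f\|_2.
\]
Together with the Poincar\'e inequality and $r\le C$, this yields $\|f\|_2^2\le Cr^{2-d}\|\nabla f\|_2^2$.
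\end{proof}

\begin{remark}[the class is not degenerate]
The inputs to \eqref{eq:G} thus hold uniformly on $\mathcal M_K(\eps,\infty)$. The spectral gap is bounded below, one may take $s_0=1$, and balls of radius $c\eps$ have killed eigenvalue of order $\eps^{d-2}$. Our lower bound is therefore not caused by slow mixing or by targets that are unusually hard to hit.
\end{remark}

\section{The feature-adaptive upper bound}

The following lemma is proved in Appendix A.

\begin{lemma}[Reflection points are observable]\label{lem:contact}
There is a Borel map $S$ from $C([0,T],\R^d)$ to the compact, possibly empty, subsets of $\R^d$ such that the following holds in every domain $M$. Almost surely $S(X)\subset\partial M$. For each closed $A\subset\partial M$, almost surely on $\{\tau_A<T\}$, we have $X_{\tau_A}\in S(X)$.
\end{lemma}

Our estimator reports the diffeomorphism type of any domain whose boundary has $S(X)$ as an $\eta$-sample, and reports a ball if there is none. This is well defined by Theorem \ref{thm:unique}. It is universally measurable: there are countably many diffeomorphism types, and the existence of a suitable smooth embedding of a given one is an analytic condition on the path.

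\begin{theorem}[Feature-adaptive recovery]\label{thm:upper}
Let $M\in\mathcal M_K(\eps,m)$ and $0<\delta<1$. If $T\ge C\eps^{2-d}\log(m_\eps/\delta)$, the estimator returns the diffeomorphism type of $M$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
For $j\ge0$ let $\Sigma_j=\{x\in\partial M:2^j\eps\le\ell(x)<2^{j+1}\eps\}$ and $r_j=\eta2^{j-1}\eps$. The set $\Sigma_j$ lies in $Cm_\eps$ balls of radius $2^{j+1}\eps$. So a maximal $r_j$-separated subset of it has at most $Cm_\eps$ points. Take as targets the patches $\partial M\cap\overline B(x,r_j)$ centred at these points, for all $j$.

If every target is hit before $T$, then $S(X)$ almost surely meets every target. Each $y\in\Sigma_j$ is then within $2r_j\le\eta\ell(y)$ of $S(X)$, so the estimator is correct. By Lemmas \ref{lem:surv} and \ref{lem:small}, the probability that some target is missed up to time $T-1$ is at most
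\[
Cm_\eps\sum_{j\ge0}\exp\big(-c\,2^j\eps^{d-2}(T-2)\big)\le\delta.\qedhere
\]
\end{proof}

\section{Maze lower bounds and optimality}

\subsection{An averaging principle}

\begin{lemma}[Averaging over pivotal pairs]\label{lem:avg}
Consider a finite bipartite graph with parts $\Omega^-,\Omega^+$, edge set $E$ and no isolated vertex. Attach a probability measure $P_w$ to each vertex $w$. Attach to each edge $\alpha$ a finite measure $\Theta_\alpha$ that is absolutely continuous with respect to the measures at both of its ends. Put
\[
\pi^\pm(w)=\frac{\deg w}{|E|}\quad(w\in\Omega^\pm),\qquad Z_w=\frac1{\deg w}\sum_{\alpha\ni w}\frac{d\Theta_\alpha}{dP_w}.
\]
Then the mixtures $\sum\pi^-(w)P_w$ and $\sum\pi^+(w)P_w$ are at total variation distance at most $\max_w\int|Z_w-1|\,dP_w$.
\end{lemma}

\begin{proof}
For either sign, $\sum_{w\in\Omega^\pm}\pi^\pm(w)Z_wP_w=|E|^{-1}\sum_\alpha\Theta_\alpha$. Compare each mixture with this common measure.
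\end{proof}

The next lemma supplies the concentration of $Z_w$. It is proved in Appendix C.

\begin{lemma}[Concentration of missed balls]\label{lem:conc}
Let $M$ satisfy Assumption \ref{ass}, let $n\ge L\ge C$, and let $0<r\le1/L$. Let $A_i=\overline B(x_i,r)$ for $1\le i\le n$, and suppose that each ball $B(x_i,L^{1/4}r)$ contains at most $L^{2/3}$ of the centres. If $T\le c\,r^{2-d}\log L$, then
\[
Z=\frac1n\sum_{i=1}^ne^{\lambda_{A_i}T}\mathbf 1_{\{\tau_{A_i}>T\}}\qquad\text{satisfies}\qquad\EE_\nu|Z-1|\le CL^{-1/30}.
\]
\end{lemma}

\subsection{Related types}

A \emph{complex} is a union of closed cells of the unit cubical lattice in $\R^d$. We use one fact from piecewise-linear topology: if a compact polyhedron in $\Sp^d$ collapses onto another, their complements are homeomorphic. Indeed, both complements are homeomorphic to the complement of a common regular neighbourhood \cite[Chapter 3]{RS}.

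\begin{definition}[Related types]\label{def:rel}
Two types are \emph{related} if they are those of $\Sp^d\setminus Y_0$ and $\Sp^d\setminus Y_1$, where $Y_0,Y_1$ are nonempty finite complexes of dimension at most $d-2$, and every cell lying in just one of them has positive dimension and is maximal in $Y_0\cup Y_1$.
\end{definition}

\begin{proposition}[Examples]\label{prop:rel}
(i) When $d=3$, any two types of domains are related.

(ii) For $1\le q\le d-1$, the ball is related to $\Sp^q\times B^{d-q}$.

(iii) Any two vectors $(b_1,\dots,b_{d-1})$ of nonnegative integers are the Betti numbers of two related types.
\end{proposition}

\begin{proof}
(i) By Fox's theorem \cite{Fox}, a compact connected $3$-submanifold of $\Sp^3$ can be re-embedded so that the closure of its complement is a disjoint union of handlebodies. So each type is that of $\Sp^3\setminus G_i$ for a nonempty finite polygonal graph $G_i$ with degrees at most three. After an isotopy and a dilation, $G_i$ is a lattice graph. Choose a lattice box containing $G_0$ and $G_1$. Enlarge $G_i$ by successive edges, each leading to a new vertex of the box, until all these vertices are included. The resulting graph $Y_i$ collapses onto $G_i$, and $Y_0,Y_1$ differ only in edges.

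(ii) For $q\le d-2$, let $Y_1$ be the boundary of a unit $(d-q)$-cube, and let $Y_0$ be $Y_1$ without one open facet. Then $Y_0$ is collapsible, and $Y_1$ is an unknotted sphere with complement $\Sp^q\times\R^{d-q}$. For $q=d-1$, take an edge for $Y_0$ and its endpoints for $Y_1$.

(iii) Place copies of the examples in (ii) in distinct horizontal hyperplanes, each with one vertex on a common vertical segment, and include that segment. Each copy can be put in either of its two states. By Alexander duality, $b_q$ of the complement is the number of copies of index $q$ in state $Y_1$.
\end{proof}

\subsection{The maze construction}

Let $\Box=[0,L]^2$ with its unit grid, and let $V=\{0,L\}\times[0,L]$ be the union of its left and right sides. Let $\Omega^+$ be the set of spanning trees of the grid that contain $V$. Let $\Omega^-$ be the set of spanning forests with two components, one containing each side. A pair $(w^-,w^+)\in\Omega^-\times\Omega^+$ is \emph{pivotal} if $w^+$ is $w^-$ with one edge added. The essential property is that
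\begin{equation}\label{eq:deg}
\text{every element of }\Omega^-\cup\Omega^+\text{ belongs to at least $L$ pivotal pairs.}
\end{equation}
Indeed, from $w^+$ one may delete any edge of the path between the two sides. In $w^-$, each horizontal row of the grid has an edge joining the two components.

Fix $Y_0,Y_1$ as in Definition \ref{def:rel}, and let $\sigma_1,\dots,\sigma_J$ be the cells lying in just one of them. Translate $Y=Y_0\cup Y_1$ so that $e_d$ is a lowest vertex. Then dilate by $5L$ and subdivide into unit cells, keeping the same names.

After a translation and a permutation of coordinates, $\sigma_j=[0,5L]^k\times\{0\}^{d-k}$ with $1\le k\le d-2$. In these coordinates put
\[
B_j=[2L,3L]\times[2L,2L+1]^{k-1}\times[0,L]\times\{0\}^{d-k-1}.
\]
Because $\sigma_j$ is maximal, $B_j$ meets $Y$ only in its \emph{base} $B_j\cap\sigma_j$. The boxes are disjoint. Indeed, take a point of $B_j$ and round those coordinates that are within $L$ of $5L\mathbb Z$; the result is an interior point of $\sigma_j$.

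Identify $B_j$ with $\Box\times I$, where $\Box$ uses coordinates $1$ and $k+1$, and $I=[0,1]^{k-1}$. For a subcomplex $w$ with $V\subset w\subset\Box$, put
\[
w^*=(w\times I)\cup(\Box\times\partial I).
\]
When $k=1$ this is just $w$. Given $\w=(w_1,\dots,w_J)$, form $Y[\w]$ from $Y$ by deleting the relative interior of each base and inserting $w_j^*$. If the $w_j$ are graphs, then $Y[\w]$ has dimension at most $d-2$. It lies in $B(0,CL)$, and $5Le_d$ is a lowest point of it.

\begin{lemma}[A maze acts as a switch]\label{lem:switch}
Let $i\in\{0,1\}$. Suppose that $w_j\in\Omega^+$ when $\sigma_j\subset Y_i$, and $w_j\in\Omega^-$ otherwise. Then $\Sp^d\setminus Y[\w]$ is homeomorphic to $\Sp^d\setminus Y_i$.
\end{lemma}

\begin{proof}
The moves below affect only $B_j$ and the interior of $\sigma_j$, so we may treat one $j$ at a time. Consider an elementary collapse of $w$ that removes cells $\beta\subset\beta'$ not contained in $V$. It induces the elementary collapse of $Y[w]$ that removes $\beta\times I$ and $\beta'\times I$. Here $\beta\times I$ is a free face, because cells outside the box meet the box only in $V^*$.

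Let $w\in\Omega^+$. The edges outside $w$ are dual to a spanning tree rooted at the outer face. Removing squares in order of their distance from the root collapses $\Box$ onto $w$. So $Y[\Box]=Y\cup B_j$ collapses onto $Y[w]$. It also collapses onto $Y$, by pushing the box onto its base.

Let $w\in\Omega^-$. Pruning leaves collapses $w$ onto $V$, so $Y[w]$ collapses onto $Y[V]$. The set $V^*$ is the product of the boundary of the base with $[0,L]$, and it collapses onto that boundary. What remains of $\sigma_j$ is a collar of $\partial\sigma_j$, which collapses onto $\partial\sigma_j$. Thus $Y[w]$ collapses onto $Y$ with the interior of $\sigma_j$ deleted.
\end{proof}

Appendix B turns complexes into domains of our class. This is where codimension two is used.

\begin{proposition}[Smooth realization]\label{prop:smooth}
There are constants $K_d,C_d$, depending only on $d$, with the following property. Let $h\ge1$ be an integer and let $C_d\rho\eps\le1$. To every complex $Y\subset B(0,\rho)$ of dimension at most $d-2$ having $he_d$ as a lowest point, one can assign a domain
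\[
M(Y)\in\mathcal M_{K_d}(\eps,C_d\rho^d)\quad\text{of type }\Sp^d\setminus Y.
\]
Moreover there is a similarity $\Psi$, independent of $Y$, whose ratio $a$ is a dimensional constant times $\eps$, such that the following holds. If $Y,Y'$ differ by one cell with centre $y$, then $M(Y)$ and $M(Y')$ agree outside $B(\Psi(y),a\sqrt d)$.
\end{proposition}

\subsection{The lower bound}

\begin{theorem}[Testing two prescribed types]\label{thm:lower}
Let $d\ge3$ and $K\ge K_d$, and let $U_0,U_1$ be distinct related types. There are $c,C,m_0>0$, depending only on these data, such that for $m_\eps\ge m_0$,
\begin{align}
\mathcal R_T&\ge\tfrac12-Cm_\eps^{-1/(30d)}&&\text{if }T\le c\,\eps^{2-d}\log m_\eps,\label{eq:low1}\\
\mathcal R_T&\ge c\exp(-C\eps^{d-2}T)&&\text{for all }T.\label{eq:low2}
\end{align}
Consequently, for $0<\delta\le1/4$,
\[
c\,\eps^{2-d}\log(m_\eps/\delta)\le T^*(\delta)\le C\eps^{2-d}\log(m_\eps/\delta).
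\]
\end{theorem}

\begin{proof}
\emph{The domains.} Let $L=\lfloor c_1m_\eps^{1/d}\rfloor$ and $r=da$. Choose $c_1$ small and then $m_0$ large. Then $L$ is large and $r\le1/L$. By Proposition \ref{prop:smooth}, $M_\w=M(Y[\w])$ lies in $\mathcal M_K(\eps,m)$ for every $\w\in(\Omega^-\cup\Omega^+)^J$.

\emph{The starting point.} Run the motion from $z$ until it leaves $B(z,\varrho)$, where $\varrho$ is independent and $\varrho^d$ is uniform on $(0,1)$. The exit point has law $\nu$. Given that point, the initial piece is independent of the future, and its law does not depend on the domain. So an observation from $z$ can be simulated from an observation of the same length from $\nu$. It suffices to prove the bounds with initial law $\nu$.

\emph{One maze.} Fix all coordinates of $\w$ but one. Let $P_w$ be the law of $(X_t)_{t\le T}$ when that coordinate equals $w$. The two complexes of a pivotal pair $\alpha=(w^-,w^+)$ differ by the single cell $e\times I$, where $e$ is the added edge. Let $A_\alpha$ be the closed ball of radius $r$ about the image under $\Psi$ of the centre of this cell.

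The two domains agree outside a strictly smaller concentric ball. So their motions killed on $A_\alpha$ have the same law and the same eigenvalue $\lambda_{A_\alpha}$. Hence the measure
\[
\Theta_\alpha=e^{\lambda_{A_\alpha}T}\,\mathbf 1_{\{\tau_{A_\alpha}>T\}}\,P_{w^\pm}
\]
does not depend on the sign.

Apply Lemma \ref{lem:avg} to the graph of pivotal pairs. By \eqref{eq:deg}, each $Z_w$ is an average over at least $L$ balls. Their centres are midpoints of distinct edges of a planar grid of mesh $a$. At most $CL^{1/2}\le L^{2/3}$ of them lie within $L^{1/4}r$ of a given one. By Lemma \ref{lem:conc}, for $T\le c\,r^{2-d}\log L$, the mixtures under $\pi^-$ and $\pi^+$ are within $CL^{-1/30}$ in total variation. This holds uniformly in the fixed coordinates.

\emph{All mazes.} Under the prior $\Pi_i$, let the $w_j$ be independent, with law $\pi^+$ if $\sigma_j\subset Y_i$ and law $\pi^-$ otherwise. By Lemma \ref{lem:switch}, $\Pi_i$ is carried by domains of type $U_i$. Changing one coordinate at a time shows that the two laws of the path are within $CJL^{-1/30}$. The two average errors of any test therefore sum to at least $1-CJL^{-1/30}$, which gives \eqref{eq:low1}.

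\emph{Small error.} Use one fixed pivotal pair in every maze. This gives two domains, of types $U_0$ and $U_1$, whose motions agree until they hit a union $A$ of $J$ balls of radius $r$. So $\mathcal R_T\ge\frac12\PP_\nu(\tau_A>T)$, and Lemmas \ref{lem:surv} and \ref{lem:small}(i) give \eqref{eq:low2}.

For $m_0$ large and $\delta\le1/4$, the two bounds yield
\[
\eps^{d-2}T^*(\delta)\ge\max\{c\log m_\eps,\ c\log\delta^{-1}-C\}\ge c'\log(m_\eps/\delta).
\]
The upper bound is Theorem \ref{thm:upper}.
\end{proof}

\section{Consequences for homology and independent samples}

\begin{corollary}[Bounded Betti numbers do not help]
Let $d\ge3$, $K\ge K_d$, $1\le q\le d-1$ and $1\le B\le\infty$. Restrict $\mathcal M_K(\eps,\infty)$ to domains with $b_1+\dots+b_{d-1}\le B$. For small $\eps$, the minimax time to recover $H_q$ with error at most $1/4$ is of order $\eps^{2-d}\log\eps^{-1}$, with constants independent of $B$.
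\end{corollary}

\begin{proof}
Combine Proposition \ref{prop:rel}(ii) with Theorems \ref{thm:lower} and \ref{thm:upper}.
\end{proof}

\begin{corollary}[Testing the genus of a sampled surface]\label{cor:iid}
Fix integers $0\le g_0<g_1$. There are $c,C>0$ such that the following holds for small $\eps$. Consider smooth closed connected surfaces in $\R^3$ of genus $g_0$ or $g_1$, area at most $C$ and reach at least $\eps$. Every test of the genus from $n\le c\,\eps^{-2}\log\eps^{-1}$ independent uniform points has worst-case error at least $\frac12-C\eps^{1/4}$.
\end{corollary}

\begin{proof}
Take related types with $(b_1,b_2)=(g_i,0)$, and take $L\asymp\eps^{-1}$. Under $\Pi_i$ the surface $\partial M_\w$ is connected and has genus $g_i$. In the construction of Appendix B, each rescaled lattice cube contains boundary area $O(\eps^2)$, and a fixed surface is modified in $O(L^2)$ such cubes. So all the surfaces have area of order one, and each ball $A_\alpha$ has sampling probability at most $C\eps^2$.

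Let $E_\alpha$ be the event that no point falls in $A_\alpha$. The conditional law $\Theta_\alpha=P_{w^\pm}(\,\cdot\mid E_\alpha)$ of the sample is the same for both signs. Its density is $\mathbf 1_{E_\alpha}/P_{w^\pm}(E_\alpha)$. The events for disjoint balls are negatively correlated, and each ball meets boundedly many others. Hence $Z_w$ has mean one and variance at most $CL^{-1}e^{Cn\eps^2}\le CL^{-1/2}$. Apply Lemma \ref{lem:avg} to each maze in turn.
\end{proof}

This matches the upper bound of \cite{NSW}, already for a sphere against a torus.

\begin{remark}[what is not covered]
The bounds match in order only. For $d\ge4$ we do not treat pairs of types outside Definition \ref{def:rel}, and we make no claim for $d=2$. The lower bound for paths also applies to discretely sampled paths, whereas Theorem \ref{thm:upper} uses continuous observation.
\end{remark}

\appendix

\section{Identification of reflection points}

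\begin{proof}[Proof of Lemma \ref{lem:contact}]
For $k\ge1$ put $h=2^{-k}$, and fix an $h$-net $\mathcal V_k$ of the unit sphere with $O(h^{1-d})$ points. Call a time $t\in h^3\mathbb N$ with $t+h^{3/2}\le T$ \emph{$k$-marked} for a path $\gamma$ if, for some $v\in\mathcal V_k$, the function
\[
s\mapsto v\cdot(\gamma_{t+s}-\gamma_t),\qquad0\le s\le h^{3/2},
\]
stays above $-h$ and makes at least $k^2$ upcrossings of $[h,2h]$. Let $S(\gamma)$ consist of the points $\gamma_t$ for which $t$ is a limit of $k$-marked times along some sequence $k\to\infty$. This set is compact and depends on $\gamma$ in a Borel way.

Write $X_t=X_0+W_t+\int_0^t\n(X_s)\,d\Lambda_s$, where $W$ is a Brownian motion and $\Lambda$ increases only on $\partial M$ \cite{LS}.

\emph{No false points.} For $v\cdot W$, each successive upcrossing is completed before reaching $-h$ with conditional probability at most $2/3$. So $W$ has a $k$-marked time with probability $O((T+1)h^{-d-2}(2/3)^{k^2})$. This is summable, so almost surely $W$ has no $k$-marked time for large $k$. If $X_t\notin\partial M$, then $X$ and $W$ have the same increments near $t$. Hence $S(X)\subset\partial M$.

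\emph{Hitting points are found.} Work on $\{\tau<T\}$, where $\tau=\tau_A$, and put $x=X_\tau$. Implicit constants may now depend on $M$. Until the motion leaves $B(x,\ell(x)/4)$, It\^o's formula gives
\[
b(X_{\tau+s})=\beta_s+O(s)+\Lambda_{\tau+s}-\Lambda_\tau,
\]
where $\beta$ is a linear Brownian motion. By Skorokhod's lemma, $b(X_{\tau+s})=\xi_s+O(s)$, where $\xi_s=\beta_s-\min_{u\le s}\beta_u$ is a reflected linear Brownian motion. The same lemma gives $\Lambda_{\tau+s}-\Lambda_\tau=-\min_{u\le s}\beta_u+O(s)$. So $\sup_{u\le s}|X_{\tau+u}-x|$ is $O(\sqrt s)$ in probability.

Let $t_k$ be the first point of $h^3\mathbb N$ after $\tau$. With probability tending to one, $X$ stays within $h^{4/3}$ of $x$ on $[\tau,t_k]$, and within $h^{2/3}$ of $x$ on $[\tau,t_k+h^{3/2}]$. Choose $v\in\mathcal V_k$ within $h$ of $\n(x)$. On this event, \eqref{eq:taylor} gives
\[
v\cdot(X_{t_k+s}-X_{t_k})=\xi_{t_k-\tau+s}+O(h^{4/3}),\qquad0\le s\le h^{3/2},
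\]
and $\xi=O(h^{4/3})$ on $[0,t_k-\tau]$. Now $\xi\ge0$, and the time it needs for $k^2$ upcrossings of $[h/2,3h]$ is $O(k^4h^2)=o(h^{3/2})$ in probability. So $t_k$ is $k$-marked with probability tending to one. It is therefore $k$-marked for infinitely many $k$ almost surely, and $x\in S(X)$.
\end{proof}

\section{Smooth domains from cubical complexes}

We prove Proposition \ref{prop:smooth}. Constants here depend only on $d$.

\subsection{Construction and type}

Fix a smooth, even, $1$-periodic function $g:\R\to[0,1]$ that vanishes to infinite order at $0$. Require $g'>0$ on $(0,\frac14)$, $g(\frac18)=\frac12$, and $g=1$ on $[\frac14,\frac12]$. Given $x\in\R^d$, form a random lattice cell as a product of $d$ independent factors. The $i$th factor is the unit interval containing $x_i$ with probability $g(x_i)$, and the integer nearest to $x_i$ otherwise. The probability of obtaining a given cell is smooth in $x$, and vanishes beyond sup-distance $\frac14$ from that cell.

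For a complex $G$, let $F_G(x)$ be the probability that the random cell lies in $G$. The smallest cell containing $x$ has positive probability, and all other outcomes are faces of it. So $\{F_G=1\}=G$.

Suppose $0<F_G(x)<1$. Then membership in $G$ is a nonconstant monotone function of the choices in those coordinates with $0<g(x_i)<1$. For one such coordinate, $F_G$ has nonzero derivative with respect to $g(x_i)$, and $g'(x_i)\neq0$. So $F_G$ has no critical value in $(0,1)$.

Given $Y$, let $G$ be the union of $Y$, the half-space $\{x_d\le0\}$ and the segment $[0,he_d]$. Put $F=F_G$ and $N=\{F\le\frac12\}$. Then $N\subset\{x_d\ge\frac18\}$, and the two sets agree outside $B(0,\rho+\sqrt d)$. Fix a smooth convex body $D$ with $D\cap[-4,4]^d=[-4,4]^{d-1}\times[0,4]$. Set
\[
\Psi(x)=a(x-e_d/8),\qquad M=M(Y)=D\cap\Psi(N),
\]
where $a=\eps/c_0$ and $c_0$ is chosen below. Then $M$ agrees with $D$ outside $B(0,R)$, where $R=a(\rho+d)\le\frac12$ if $C_d$ is large. In particular $M$ is smooth and $B(z,1)\subset M\subset D$. The assertion about changing one cell follows from the support property above.

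The flow of $\nabla F/|\nabla F|^2$ identifies $\{0<F<1\}$ with $\{F=\frac12\}\times(0,1)$. There is no escape to infinity, since $F$ depends only on $x_d$ outside a compact set. So the interior of $N$ is homeomorphic to $\R^d\setminus G$. A radial stretch that fixes $B(0,1)$ identifies the interiors of $M$ and $\Psi(N)$. In the same way, we may replace $\{x_d\le0\}$ in $G$ by the complement in $\Sp^d$ of a large open cube resting on it. That complement is a ball, and together with the segment it collapses onto $he_d$. Hence $M$ has type $\Sp^d\setminus Y$.

\subsection{Reach and feature number}

If two hypersurfaces through $x$ coincide in $B(x,t)$, their medial axes coincide in $B(x,t/2)$. Their feature sizes therefore satisfy $\ell(x)\ge\min(t/2,\ell'(x))$.

Within distance $1$ of any of its points, $\partial N$ coincides with a translate of one of finitely many compact smooth hypersurfaces $\{F_{G'}=\frac12\}$. So there is $c_0>0$ with $\ell(x)\ge c_0a=\eps$ for $x\in\partial M\cap B(0,2)$. Comparison with $\partial D$ gives
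\[
\ell(x)\ge\min\{|x|/4,\reach(\partial D)\}\qquad\text{for }x\in\partial M,\ |x|\ge2R.
\]
Thus $\reach(\partial M)\ge\eps$ when $C_d$ is large. For $\eps\le s<\reach(\partial D)$, the boundary points with $\ell\le s$ lie in $\overline B(0,\max(2R,4s))$. This set is covered by $C\rho^d$ balls of radius $s$. For larger $s$, boundedly many balls cover $D$. Hence $m(M)\le C\rho^d$.

\subsection{The Sobolev constant}

We use a cell-by-cell argument familiar from perforated domains; compare \cite{ACDP}. Let $Q$ be a unit lattice cube in the upper half-space. Let $Q_*$ be the concentric cube of side $\frac12$, and let $f_Q$ be the mean of $f$ over $Q_*$.

Along a segment from a point of $Q$ to a point of $Q_*$, no $g(x_i)$ decreases, so $F$ does not increase. Also $F=0$ on $Q_*$. Thus the interior of $N\cap Q$ is star-shaped with respect to $Q_*$. For a set that is star-shaped with respect to a ball, Sobolev's inequality holds with a constant depending only on the dimension, the radius and the diameter \cite[Chapter 1]{Maz}. Hence
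\[
\|f-f_Q\|_{L^p(N\cap Q)}\le C\|\nabla f\|_{L^2(N\cap Q)}.
\]
If two such cubes $Q,Q'$ share a facet, that facet is not in $G$, because $Y$ and the segment have dimension at most $d-2$. So $F=0$ on the convex hull of $Q_*\cup Q'_*$, and
\[
|f_Q-f_{Q'}|\le C\|\nabla f\|_{L^2(N\cap(Q\cup Q'))}.
\]

Let $n=\lceil1/a\rceil$, and let $Q$ range over the unit cubes of $\mathcal C=[-n,n]^{d-1}\times[0,2n]$. Apply Sobolev's inequality on a cube to the multilinear interpolation of the $f_Q$. This gives a constant $t$ with
\[
\Big(\sum_Q|f_Q-t|^p\Big)^{1/p}\le C\Big(\sum_{Q\sim Q'}|f_Q-f_{Q'}|^2\Big)^{1/2}.
\]
Since $p\ge2$, the three displays yield $\|f-t\|_{L^p(N\cap\mathcal C)}\le C\|\nabla f\|_{L^2(N\cap\mathcal C)}$.

This inequality is scale invariant, so it holds on $\Psi(N\cap\mathcal C)$. It also holds on the fixed Lipschitz domain $D\setminus B(0,\frac12)$. These two sets have union $M$ and overlap in volume at least $c$, so their two constants $t$ differ by at most $C\|\nabla f\|_2$. Replacing $t$ by $\mu(f)$ costs a factor of two. This proves \eqref{eq:sob} with a dimensional constant, and in particular $M$ is connected.\qed

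\section{Uniform decorrelation and the second moment}

\begin{lemma}[Additivity with a polynomial error]\label{lem:add}
Let $M$ satisfy Assumption \ref{ass}. Let $A_i=\overline B(x_i,r)$ for $i=1,2$, with $|x_1-x_2|\ge Rr$ and $C\le R\le1/r$. Then
\[
\lambda_{A_1}+\lambda_{A_2}-\lambda_{A_1\cup A_2}\le CR^{-1/3}r^{d-2}.
\]
\end{lemma}

\begin{proof}
Write $\lambda$ and $\varphi$ for the eigenvalue and the mean-one eigenfunction of $A_1\cup A_2$. By Lemma \ref{lem:small}(i) and \eqref{eq:phi}, $\lambda\le Cr^{d-2}\le C/R$ and
\[
\mathcal D:=\|\nabla\varphi\|_2^2\le2|M|\lambda(1+C/R)\le Cr^{d-2}.
\]
Put $t=R^{-1/3}$, $H=\{1-\varphi>t\}$ and $v=(1-\varphi-t)_+/(1-t)$. Then $v=1$ quasi-everywhere on $(A_1\cup A_2)\cap M$, and $v=0$ off $H$.

By \eqref{eq:sob}, $\|1-\varphi\|_p\le K\mathcal D^{1/2}$. Markov's inequality gives $|H|\le Cr^dt^{-p}$. Since $p/d\le2$, it follows that
\[
|H|^{1/d}\le CrR^{2/3}\le Ct,\qquad\|v\|_2\le|H|^{1/d}\|v\|_p\le CrR^{2/3}\mathcal D^{1/2}.
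\]
Choose cutoffs $0\le\chi_i\le1$, equal to $1$ on $A_i$ and to $0$ outside $B(x_i,Rr/2)$, with $|\nabla\chi_i|\le4/(Rr)$. These two balls are disjoint, so
\[
\Big(\sum_{i=1}^2\|\nabla(\chi_iv)\|_2^2\Big)^{1/2}\le\|\nabla v\|_2+\frac{4\|v\|_2}{Rr}\le(1+Ct)\mathcal D^{1/2}.
\]
The function $1-\chi_iv$ is admissible for $\lambda_{A_i}$, and its squared norm is at least $|M|-|H|\ge(1-Ct)|M|$. Adding the two Rayleigh quotients gives $\lambda_{A_1}+\lambda_{A_2}\le(1+Ct)\lambda$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:conc}]
Put $u=r^{d-2}T\le c\log L$. Lemmas \ref{lem:surv} and \ref{lem:small}(i) give $\EE_\mu Z\ge1-C/L$ and
\[
\EE_\mu Z^2\le\frac1{n^2}\sum_{i,j}\exp\big((\lambda_{A_i}+\lambda_{A_j}-\lambda_{A_i\cup A_j})T\big).
\]
Every term is at most $e^{Cu}$, which is at most $L^{1/6}$ if $c$ is small. The pairs at distance less than $L^{1/4}r$, including the diagonal, make up a fraction at most $L^{-1/3}$ of all pairs. For the other pairs, Lemma \ref{lem:add} with $R=L^{1/4}$ bounds the term by $\exp(CuL^{-1/12})$. Hence
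\[
\EE_\mu(Z-1)^2\le CL^{-1/12}\log L+L^{-1/6}+C/L\le CL^{-1/15}.
\]
The Cauchy--Schwarz inequality and $\nu\le C\mu$ finish the proof.
\end{proof}

\end{document}
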